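# A Corrected Proximal Algorithm that Follows Monotone Flows at the Optimal Order, Uniformly in Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal point algorithm is the implicit Euler scheme for the inclusion $\dot u+Au\ni f$. For a general maximally monotone operator $A$ on a Hilbert space, $n$ steps recover $u(T)$ with a worst-case error of order $n^{-1/2}$, against $n^{-1}$ for subdifferentials. We show that relaxation and a correction term close this gap. The resulting method stores two vectors, evaluates one resolvent of constant index $\lambda$ per step, and uses a universal bounded sequence of coefficients. If the initial point lies in the domain of $A$ and $f$ has finite total variation, the iterates stay within $\mathcal O(\lambda)$ of the exact trajectory for all time. In particular, $n$ resolvent evaluations give $u(T)$ with error $\mathcal O(T/n)$, with no logarithmic factor. No deterministic method based on resolvent evaluations has a better worst-case order. The coefficients are obtained as a limit of discrete multisoliton solutions. The constants are absolute, but we do not evaluate them.

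**Keywords** Maximally monotone operator · Correction term · Exponential formula · Uniform-in-time error bound · Optimal complexity · Discrete solitons

## 1 Introduction

### 1.1 The considered problem

Let $\mathcal H$ be a real Hilbert space. We wish to compute the solution of

$$\dot u(t)+Au(t)\ni f(t)\quad(t>0),\qquad u(0)=x_0, \tag{1.1}$$

under the conditions

$$A:\mathcal H\to2^{\mathcal H}\text{ is maximally monotone and }x_0\in\operatorname{dom}A, \tag{1.2a}$$

$$f:[0,\infty)\to\mathcal H\text{ is right-continuous, with finite total variation }\operatorname{Var}f. \tag{1.2b}$$

There is a unique locally Lipschitz function satisfying (1.1) almost everywhere [6, Chap. III]. We measure the data by

$$M:=\operatorname{dist}(f(0),Ax_0)+\operatorname{Var}f .$$

The operator is accessed through its resolvents $J_{\lambda A}=(I+\lambda A)^{-1}$, and $A_\lambda=\lambda^{-1}(I-J_{\lambda A})$ denotes its Yosida regularization. For $f=0$ we write $u(t)=S(t)x_0$. The maps $S(t)$ extend to nonexpansive maps on $\overline{\operatorname{dom}A}$.

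The proximal point algorithm (PPA) both seeks a zero of $A$ and approximates $S(t)$. In both roles its worst-case rate is $n^{-1/2}$. For the first role, Maingé [17] obtained the residual rate $o(n^{-1})$, with a constant index, within the framework

$$z_n=x_n+\theta_n(x_n-x_{n-1})+\gamma_n(z_{n-1}-x_n),\qquad x_{n+1}=(1-w_n)z_n+w_nJ_{\lambda A}(z_n). \tag{1.3}$$

His aim was to give general monotone operators the guarantees known in the convex case, at the cost per step of PPA. We pursue that aim for the second role. Can a corrected proximal iteration follow the whole trajectory of any monotone flow to the same order as PPA follows a gradient flow?

### 1.2 A brief review of earlier work

#### 1.2.1 Computation of zeros

Kim [15] used a correction term to reach the residual rate $\mathcal O(n^{-1})$, which is optimal by Park–Ryu [20]. The rate $o(n^{-1})$, together with weak convergence, was proved in [17] and by Boţ–Nguyen [4]. These results concern equilibria. They do not approximate the flow, which need not converge.

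#### 1.2.2 Computation of trajectories

The Crandall–Liggett estimate [9] reads

$$\|J_{(T/n)A}^{\,n}x_0-S(T)x_0\|\le 2TMn^{-1/2}.$$

For subdifferentials the order improves to one; see Rulla [21] and Nochetto–Savaré–Verdi [19]. Bastien–Schatzman [3] likewise obtain order $1/2$ in general, and order one in a special subdifferential case.

Among formally more accurate schemes, Emmrich–Thalhammer [13] prove convergence of Runge–Kutta methods under coercivity and growth conditions. Matthes–Plazotta [18] prove order $1/2$ for the two-step backward differentiation formula applied to metric gradient flows. For linear operators, better rates follow from rational approximation [5, 11], through a functional calculus.

**Remark 1** No fixed rational one-step method has order one under (1.2). Suppose that its stability function is $e^{-\xi}(1+a\xi^{p+1}+\cdots)$, with $a\ne0$. Take $T=1$, $f=0$, and let $A$ be multiplication by $i\omega$ on $\mathbb C=\mathbb R^2$, where $|a|\omega^{p+1}=n^p$. The ratio of the computed value to the exact one tends to $\exp(i^{p+1}a/|a|)\neq1$. The error is therefore of order $|x_0|=M/\omega$, that is, $Mn^{-p/(p+1)}$.

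### 1.3 CORPA and an overview of the results

#### 1.3.1 Introducing CORPA

We consider the following Corrected Reflected Proximal Algorithm.

**(CORPA):**

▷ **Step 1** (initialization): Take $\lambda>0$, $x_0\in\mathcal H$ and $v_0=0$.

▷ **Step 2** (main step): For $n\ge0$, compute

$$z_n=x_n+\tau_nv_n,\qquad y_n=J_{\lambda A}\big(z_n+\lambda f(\kappa\lambda n)\big), \tag{1.4a}$$

$$x_{n+1}=x_n-\frac{2}{1+\tau_n^2}(z_n-y_n),\qquad v_{n+1}=v_n+\tau_n(x_{n+1}-x_n). \tag{1.4b}$$

The number $\kappa\in(1,2)$ and the sequence $(\tau_n)\subset[-4,4]$ are fixed in Proposition 1. They do not depend on $\mathcal H$, $A$, $f$, $x_0$, $\lambda$ or the horizon. The term $\tau_nv_n$ is the correction. Without it, and for $f=0$, the method is the implicit midpoint rule.

#### 1.3.2 The main results

Under (1.2), Theorem 1 gives, with an absolute constant $C$,

$$\sup_{n\ge0}\|x_n-u(\kappa\lambda n)\|\le C\lambda M. \tag{1.5}$$

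Thus the error does not accumulate, although we assume no smoothness, no strong monotonicity and no equilibrium. Taking $\lambda=T/(\kappa n)$ gives the error $CTM/n$ after $n$ resolvent evaluations.

Theorem 4 gives a matching lower bound for deterministic methods, already for gradient flows on $\mathbb R$. General monotone flows and convex gradient flows therefore have the same deterministic resolvent complexity, up to an absolute factor.

For $f=0$, we also treat initial points in $\overline{\operatorname{dom}A}$ (Theorem 2). We show further that (1.3) itself achieves (1.5), if $w_n=2$ and arbitrary real $\theta_n,\gamma_n$ are allowed (Theorem 3).

The proof has two parts. The main one constructs coefficients that cancel the accumulated phase error of the midpoint rule, on a whole band of frequencies and for all time. They come from reflectionless solutions of a recursion of Ablowitz–Ladik type [1], which also underlies quantum signal processing [2]. We estimate these solutions by the pole reflection of Deift–Kamvissis–Kriecherbauer–Zhou [10]. Soliton gases with spectrum on circular arcs appear in El–Tovbis [12].

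The other part passes to nonlinear operators by averaging the exact solution. It combines mollification in the spirit of Kuznetsov [16], the transportation formula of Burachik–Sagastizábal–Svaiter [7], and an energy identity of the kind used for algebraic stability [8].

### 1.4 Organization of the paper

Section 2 states the property required of the coefficients and gives two elementary tools. Section 3 proves the error bounds. Section 4 proves optimality. The coefficients are constructed in the Appendix.

Throughout, $C$ denotes an absolute constant that may change from line to line. A holomorphic or rational function $\Theta$ is called *real* if $\Theta(\bar\xi)=\overline{\Theta(\xi)}$.

## 2 Preliminaries on CORPA

### 2.1 Reformulation and choice of the coefficients

Put $r_n=z_n-y_n$, so that $r_n=\lambda A_\lambda(z_n)$ when $f=0$. Then (1.4) becomes

$$x_n+\tau_nv_n=y_n+r_n,\qquad (x_{n+1},v_{n+1})=(x_n,v_n)-\frac{2}{1+\tau_n^2}(r_n,\tau_nr_n), \tag{2.1}$$

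together with $r_n+\lambda f(\kappa\lambda n)\in\lambda Ay_n$.

If $f=0$ and $\lambda A$ is multiplication by a complex number $\xi$, the recursion reads

$$X_n+\tau_nV_n=(1+\xi)Y_n,\qquad (X_{n+1},V_{n+1})=(X_n,V_n)-\frac{2\xi Y_n}{1+\tau_n^2}(1,\tau_n). \tag{2.2}$$

**Proposition 1** *There exist $\kappa\in(1,2)$, $\varrho\in(0,\frac12)$, a sequence $(\tau_n)\subset[-4,4]$, and real holomorphic functions $X_n,V_n,Y_n$ on $\{|\xi|<\varrho\}$ that satisfy (2.2) and*

$$X_n(0)=1,\qquad V_n(0)=0,\qquad \sup_{n\ge0}\ \sup_{|\xi|<\varrho}\ |e^{\kappa n\xi}|\big(|X_n(\xi)|+|V_n(\xi)|\big)<\infty. \tag{2.3}$$

Proposition 1 is proved in the Appendix. These objects are fixed from now on.

### 2.2 An identity for a Lyapunov analysis

**Lemma 1** *Any vectors related by (2.1) satisfy*

$$\|x_{n+1}\|^2+\|v_{n+1}\|^2=\|x_n\|^2+\|v_n\|^2-\frac{4}{1+\tau_n^2}\langle r_n,y_n\rangle, \tag{2.4a}$$

$$2y_n=x_n+x_{n+1}+\tau_n(v_n+v_{n+1}). \tag{2.4b}$$

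*For every real $\tau_n$, the step $(x_n,v_n)\mapsto(x_{n+1},v_{n+1})$ of CORPA is nonexpansive on $\mathcal H^2$.*

**Proof** By (2.1), the squared norm changes by $4(1+\tau_n^2)^{-1}\big(\|r_n\|^2-\langle r_n,x_n+\tau_nv_n\rangle\big)$, which gives (2.4a). Also $x_{n+1}+\tau_nv_{n+1}=y_n-r_n$, which gives (2.4b). For the last claim, apply (2.4a) to the difference of two runs and use monotonicity. □

### 2.3 Positive averaging kernels

Write $\hat\phi(\omega)=\int\phi(t)e^{-i\omega t}dt$. If $\hat\phi$ is supported in $[-\varrho/2,\varrho/2]$ and $\Theta$ is real and holomorphic on $\{|\xi|<\varrho\}$, define the real-valued function

$$\mathsf k[\Theta](t)=\frac1{2\pi}\int\Theta(i\omega)\hat\phi(\omega)e^{i\omega t}\,d\omega .$$

**Lemma 2** *The function $\phi$ can be chosen so that $\int\phi=1$, $0<\phi(t)\le C(1+|t|)^{-4}$, and*

$$\big|\mathsf k[\Theta](t)-\Theta(0)\phi(t-\kappa n)\big|\le\tfrac12\phi(t-\kappa n) \tag{2.5}$$

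*for all $t\in\mathbb R$, $n\ge0$ and $\Theta\in\{X_n,V_n,Y_n,\xi Y_n\}$. In particular, $\pi_n:=\mathsf k[Y_n]$ is a probability density.*

**Proof** Let $\phi_0(t)=t^{-4}\sin^4(t/4)$, and let $\phi_1$ be the multiple of $\phi_0(t)+\phi_0(t-2\pi)$ with integral one. Then $\hat\phi_1$ is supported in $[-1,1]$. Moreover, $\phi_1$ lies between two positive multiples of $(1+|t|)^{-4}$.

Take a Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$. We have $\phi_1*|\chi'|\le C_1\phi_1$ for some $C_1$. Since $\phi_1^{(j)}=\phi_1^{(j-1)}*\chi'$, induction gives $|\phi_1^{(j)}|\le C_1^j\phi_1$. Set $\phi(t)=\delta\phi_1(\delta t)$, with $\delta\le\varrho/2$.

By (2.2), (2.3) and Cauchy's estimates, the Taylor coefficients $\Theta_j$ of $e^{\kappa n\xi}\Theta(\xi)$ satisfy $|\Theta_j|\le C\varrho^{-j}$. Furthermore,

$$\mathsf k[\Theta](t+\kappa n)=\sum_{j\ge0}\Theta_j\phi^{(j)}(t).$$

The terms with $j\geq1$ add up to at most $C\phi(t)\sum_{j\ge1}(C_1\delta/\varrho)^j$ in absolute value. A small $\delta$ thus gives (2.5). Finally, $\int\mathsf k[\Theta]=\Theta(0)$ and $Y_n(0)=1$. □

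## 3 CORPA for general monotone operators

### 3.1 Main estimates

Replacing $A$, $f(t)$ and $u(t)$ by $\lambda A$, $\lambda f(\lambda t)$ and $u(\lambda t)$ replaces $M$ by $\lambda M$. We may therefore take $\lambda=1$ in this subsection.

For $t<0$, put $u(t)=x_0$, and let $f(t)$ be the point of $Ax_0$ nearest to $f(0)$. Then $f$ has total variation $M$ on $\mathbb R$, and

$$g(t):=f(t)-\dot u(t)\in Au(t)\quad\text{for almost every }t\in\mathbb R .$$

#### 3.1.1 Estimates on the exact trajectory

Set $\Gamma(t,s)=\langle g(t)-g(s),u(t)-u(s)\rangle$, which is nonnegative almost everywhere. Define

$$\varepsilon_n=\frac12\iint\Gamma(t,s)\pi_n(t)\pi_n(s)\,dt\,ds,\qquad h_n=\int\big(f(t)-f(\kappa n)\big)\pi_n(t)\,dt .$$

**Lemma 3** *Under (1.2), the function $u$ is $M$-Lipschitz, and*

$$\sum_{n\ge0}\varepsilon_n\le CM^2,\qquad\sum_{n\ge0}\|h_n\|\le CM. \tag{3.1}$$

**Proof** Fix $s>0$ and let $w(t)=u(t+s)-u(t)$. This function vanishes for $t\le-s$ and satisfies

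$$\frac12\frac{d}{dt}\|w(t)\|^2+\Gamma(t+s,t)=\langle f(t+s)-f(t),w(t)\rangle .$$

Since $\int\|f(t+s)-f(t)\|\,dt\le Ms$, we first obtain $\|w\|\le Ms$, and then

$$\int_{\mathbb R}\Gamma(t+s,t)\,dt\le M^2s^2 .$$

One of $|t-\kappa n|$ and $|t+s-\kappa n|$ is at least $s/2$. Lemma 2 therefore gives $\sum_n\pi_n(t)\pi_n(t+s)\le C(1+s)^{-4}$. By Tonelli's theorem,

$$\sum_n\varepsilon_n\le CM^2\int_0^\infty s^2(1+s)^{-4}\,ds\le CM^2 .$$

Let $\mu$ be the variation measure of $f$. Bounding $\|f(t)-f(\kappa n)\|$ by the $\mu$-measure of the closed interval between $t$ and $\kappa n$, we get

$$\|h_n\|\le C\int(1+|s-\kappa n|)^{-3}\,d\mu(s).$$

Summing over $n$ completes the proof. □

#### 3.1.2 Estimates from the energy sequence

Define the averages

$$\bar x_n=\int\mathsf k[X_n]\,u,\qquad \bar v_n=\int\mathsf k[V_n]\,u,\qquad \bar y_n=\int\pi_n u,\qquad \bar r_n=\int\mathsf k[\xi Y_n]\,u=-\int\pi_n\dot u .$$

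The integrals converge by Lemmas 2 and 3. The last equality follows from $\mathsf k[\xi Y_n]=\pi_n'$. The first two kernels have integrals $1$ and $0$, so (2.5) yields

$$\|\bar x_n-u(\kappa n)\|+\|\bar v_n\|\le CM. \tag{3.2}$$

**Lemma 4** *Under (1.2), the quantity $E_n=(\|x_n-\bar x_n\|^2+\|v_n-\bar v_n\|^2)^{1/2}$ satisfies $\sup_nE_n\le CM$.*

**Proof** Monotonicity gives $\langle r_n+f(\kappa n)-g(t),\,y_n-u(t)\rangle\ge0$ for almost every $t$. Integrate this against the probability density $\pi_n$. The mean of $g$ is $\bar r_n+f(\kappa n)+h_n$, and the covariance of $g$ and $u$ is $\varepsilon_n$. Hence

$$\langle r_n-\bar r_n,\,y_n-\bar y_n\rangle\ge-\varepsilon_n-\|h_n\|\,\|y_n-\bar y_n\|. \tag{3.3}$$

By (2.2) and linearity, the averages satisfy (2.1) exactly. Lemma 1 therefore applies to the differences between iterates and averages. From (2.4b),

$$2\|y_n-\bar y_n\|\le(1+\tau_n^2)^{1/2}(E_n+E_{n+1}).$$

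Combining this with (2.4a) and (3.3) gives

$$E_{n+1}^2\le E_n^2+4\varepsilon_n+2\|h_n\|(E_n+E_{n+1}).$$

By (3.2), $E_0\le CM$. Summing and using (3.1), we see that $E=\max_{n\le N}E_n$ satisfies $E^2\le CM^2+CME$. Thus $E\le CM$ for every $N$. □

### 3.2 Main results

**Theorem 1** (Order one, uniformly in time) *There is an absolute constant $C$ such that, under (1.2) and for every $\lambda>0$, the iterates of CORPA satisfy*

$$\|x_n-u(\kappa\lambda n)\|+\|v_n\|\le C\lambda M\qquad\text{for all }n\ge0. \tag{3.4}$$

*In particular, for $T>0$, $N\ge1$ and $\lambda=T/(\kappa N)$,*

$$\max_{0\le n\le N}\|x_n-u(nT/N)\|\le\frac{CTM}{N}.$$

**Proof** Combine (3.2) with Lemma 4 and undo the scaling. □

**Theorem 2** (Arbitrary initial data) *Let $A$ be maximally monotone, $f=0$ and $x_0\in\overline{\operatorname{dom}A}$. Then the iterates of CORPA satisfy*

$$\sup_{n\ge0}\|x_n-S(\kappa\lambda n)x_0\|\le C\|x_0-J_{\lambda A}x_0\|,$$

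*and the right-hand side tends to zero as $\lambda\to0$.*

**Proof** Apply Theorem 1 to $x_0'=J_{\lambda A}x_0$. Since $A_\lambda x_0\in Ax_0'$, the corresponding value of $\lambda M$ is at most $\|x_0-x_0'\|$. Both $S(t)$ and the steps of CORPA are nonexpansive, so replacing $x_0'$ by $x_0$ adds at most $2\|x_0-x_0'\|$. Finally, $J_{\lambda A}x_0\to x_0$ on $\overline{\operatorname{dom}A}$ [6, Chap. II]. □

**Theorem 3** (The inertial form) *There are universal real sequences $(\theta_n)$ and $(\gamma_n)$ with the following property. Under (1.2a), with $f=0$ and any $\lambda>0$, the iteration (1.3) with $w_n=2$ and $x_{-1}=z_{-1}=x_0$ satisfies (1.5).*

**Proof** We first show that (3.4) persists, with another absolute constant, for any coefficients such that $\sum_n|\tau_n'-\tau_n|\le1$.

Along the original iterates, (3.4) and (1.4b) give $\|v_n\|+\|r_n\|\le C\lambda M$. The map $I-J_{\lambda A}$ is nonexpansive, and $\tau\mapsto(1,\tau)/(1+\tau^2)$ is bounded and Lipschitz. Hence replacing $\tau_n$ by $\tau_n'$ moves the image of $(x_n,v_n)$ by at most $C\lambda M|\tau'_n-\tau_n|$. The modified steps are nonexpansive, so the two runs stay within $C\lambda M$ of each other.

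We may thus assume that $\dot\tau_n:=\tau_n-\tau_{n-1}$ never vanishes, where $\tau_{-1}\ne\tau_0$ is arbitrary. Put $\tilde x_n=x_n+\tau_{n-1}v_n$. These points satisfy (1.5), and (2.1) gives

$$\tilde x_{n+1}=2J_{\lambda A}(z_n)-z_n,\qquad z_n=\tilde x_n+\dot\tau_nv_n,\qquad v_{n+1}=v_n-\frac{\tau_n}{1+\tau_n^2}(z_n-\tilde x_{n+1}).$$

Eliminating $v_n$ yields (1.3) for $(\tilde x_n,z_n)$, with $\theta_0=\gamma_0=0$ and

$$\theta_n=\frac{\dot\tau_n}{\dot\tau_{n-1}},\qquad\gamma_n=\theta_n-\frac{\dot\tau_n\,\tau_{n-1}}{1+\tau_{n-1}^2}\qquad(n\ge1).\qquad\square$$

**Remark 2** Unlike the parameters of [17], those of Theorem 3 are not confined to $(0,1)$.

The infinite sequence $(\tau_n)$ is obtained by compactness. For a prescribed number of steps, that limit is unnecessary: formula (A.12) gives suitable coefficients through finite linear systems that do not involve $A$. The proof of Theorem 1 applies to those steps with the same constant. We make no claim about practical efficiency.

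## 4 Optimality, already in the convex case

Consider a deterministic method that knows $x_0$, $T$ and $M$. It evaluates $N$ resolvents, at points and with positive indexes that may depend on earlier answers. It then returns an approximation of $u(T)$. The next proof adapts Kiefer's argument for the integration of monotone functions [14].

**Theorem 4** *Let $T,M>0$, $\mathcal H=\mathbb R$, $x_0=0$ and $f=0$. For every such method there is a convex $C^1$ function whose derivative $A$ satisfies $|A(0)|=M$, and for which the error is at least $TM/(100(N+1))$.*

**Proof** By scaling, take $T=M=1$. Run the method on $A^{(0)}(x)=x-1$, and let $y_1,\dots,y_N$ be the resolvent values it receives. Let $d$ be the distance function to

$$\{y_1,\dots,y_N\}\cup(-\infty,0]\cup[\tfrac12,\infty).$$

The function $A^{(1)}=A^{(0)}+d$ is continuous and nondecreasing. It agrees with $A^{(0)}$ at $0$ and at each $y_j$. Both operators therefore give the same answers and the same output.

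The two trajectories reach $\frac12$ at the times

$$t_0=\log2,\qquad t_1=\int_0^{1/2}\frac{dx}{1-x-d(x)} .$$

The denominator lies in $[\frac12,1]$, so $t_1\le1$. The points $y_j$ cut $[0,\frac12]$ into at most $N+1$ intervals, of lengths $\ell_j$. Hence

$$t_1-t_0\ge\int_0^{1/2}d(x)\,dx=\frac14\sum_j\ell_j^2\ge\frac1{16(N+1)} .$$

At time $1$ the trajectories equal $1-\frac12e^{t_0-1}$ and $1-\frac12e^{t_1-1}$. These values differ by at least $(t_1-t_0)/e$. One of the two errors is thus at least $1/(32e(N+1))$. □

By Theorems 1 and 4, the optimal deterministic worst-case error for $f=0$ is of order $TM/N$, both for subdifferentials and for all maximally monotone operators.

## Appendix: Proof of Proposition 1

Let $L$ be a large integer. Until $L$ is fixed in A.3, constants are independent of $L$ and of all indices. We use the variable $\zeta=L\xi$ and set

$$R(\zeta)=\frac{L-\zeta}{L+\zeta}=\frac{1-\xi}{1+\xi}.$$

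The midpoint rule produces $R^k$ after $k$ steps. We first find rational functions $B_m$ such that $R^k/B_m$ stays comparable to $e^{-\kappa k\xi}$ when $m=\lfloor k/L^2\rfloor$. We then choose the coefficients so that the recursion supplies the factor $1/B_m$.

### A.1 Choice of the poles

Let $\nu=(\sqrt5-1)/2$ and $\Delta_n=\operatorname{dist}(n\nu,\mathbb Z)$. Classically, $\Delta_n\ge1/(3|n|)$ for $n\neq0$. The points $0,\nu,\dots,N\nu$ are therefore $1/(3N)$-separated modulo $1$. So the $j$-th smallest of $\Delta_1,\dots,\Delta_N$ is at least $j/(6N)$, and

$$\sum_{n=1}^N\Delta_n^{-1/2}\le5N,\qquad\sum_{n=1}^N\Delta_n^{-1}\le6N(1+\log N). \tag{A.1}$$

Given complex numbers $\sigma_j$, $j\ge1$, we write

$$c_j=\operatorname{Re}\sigma_j,\qquad d_{jl}=\min\{|\sigma_j-\sigma_l|,|\sigma_j-\bar\sigma_l|\},$$

$$b_j(\zeta)=\frac{(\zeta-\sigma_j)(\zeta-\bar\sigma_j)}{(\zeta+\sigma_j)(\zeta+\bar\sigma_j)},\qquad B_m=\prod_{j=1}^mb_j,\qquad B_0=1 .$$

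The functions $R$ and $b_j$ are real and equal $1$ at $0$. Changing $\zeta$ into $-\zeta$ turns each into its reciprocal.

**Lemma 5** *For large $L$, there exist $\kappa\in(1,2)$ and non-real numbers $\sigma_j$, with $0<c_j\le1$ and $\frac12\le|\sigma_j|\le\frac32$, such that*

$$\Delta_{j-l}\le Cd_{jl}(c_j+d_{jl}),\qquad\Delta_{j-l}\le C\max\{c_j,c_l\}^2\qquad(j\ne l), \tag{A.2}$$

$$\big|e^{\kappa Lm\zeta}R(\zeta)^{L^2m}/B_m(\zeta)\big|\le C\qquad(m\ge0,\ |\zeta|\le\tfrac14). \tag{A.3}$$

**Proof** **(1) A density on an arc.** Let $\sigma(\psi)=\sin\psi+i(\frac12+\cos\psi)$ for $0<\psi<\pi$. Write $\zeta=\frac i2+iw$, so that $|w|\le\frac34$ when $|\zeta|\le\frac14$. Then

$$\frac1{\zeta-\sigma(\psi)}-\frac1{\zeta+\overline{\sigma(\psi)}}=\frac{-2\sin\psi}{1-2w\cos\psi+w^2}=-2\sum_{n\ge1}w^{n-1}\sin n\psi. \tag{A.4}$$

Expand

$$Q(\zeta):=\frac{\zeta^2}{1-\zeta^2/L^2}=\sum_{n\ge1}Q_nw^{n-1}.$$

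The $Q_n$ are real, and $|Q_n|\le C2^{-n}$. Define

$$\rho(\psi)=\frac1\pi\Big(a\sin\psi+\frac1L\sum_{n\ge1}Q_n\sin n\psi\Big),$$

where $a=\frac\pi2+\mathcal O(1/L)$ is chosen so that $\int_0^\pi\rho=1$. Put $\kappa=2-2a/L$.

The quotient $\sin n\psi/\sin\psi$ is a polynomial in $y=\cos\psi$. On $[-1,1]$ it is bounded by $n$, and its derivative by $n^3$. Thus $\rho/\sin\psi=\frac12+\mathcal O(1/L)$, with bounded derivative in $y$. The substitution $t=\int_0^\psi\rho$ therefore makes $y$ a function of $t\in[0,1]$, with $1\le|y'|\le3$ and $|y''|\le C$.

Let $t_j$ be the fractional part of $t_0+j\nu$, let $\psi_j$ be the corresponding angle, and set $\sigma_j=\sigma(\psi_j)$. We choose $t_0$ outside a countable set, so that no $t_j$ is zero and no $\sigma_j$ is real.

**(2) Separation.** On the arc, $|\sigma|^2=\frac34+\operatorname{Im}\sigma$. Hence $|\operatorname{Im}(\sigma_j-\sigma_l)|\le3d_{jl}$, while $|c_j-c_l|\le d_{jl}$. It follows that $|\psi_j-\psi_l|\le2\pi d_{jl}$, and so

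$$\Delta_{j-l}\le|t_j-t_l|\le|\cos\psi_j-\cos\psi_l|\le Cd_{jl}(c_j+d_{jl}).$$

Also $\operatorname{dist}(t_j,\mathbb Z)\le1-|\cos\psi_j|\le c_j^2$. This proves (A.2).

**(3) Bounded discrepancy.** Fix $|\zeta|\le\frac14$, and let $\Phi(t)$ be the quantity (A.4) as a function of $t$. Orthogonality of the sines gives $\int_0^1\Phi=-a-Q(\zeta)/L$. With $t_*=\min\{t,1-t\}$, we have

$$\Phi(0)=\Phi(1)=0,\qquad|\Phi'(t)|\le Ct_*^{-1/2},\qquad|\Phi''(t)|\le Ct_*^{-3/2}.$$

For $n\ne0$, the $n$-th Fourier coefficient of $\Phi$ is then $\mathcal O(|n|^{-3/2})$. To see this, integrate by parts once on $[0,1]$, and once more on $\{t_*\ge1/(2|n|)\}$. Summing geometric series and applying (A.1) on dyadic blocks, we get

$$\Big|\sum_{j=1}^m\Phi(t_j)-m\int_0^1\Phi\Big|\le C\sum_{n\ge1}n^{-3/2}\Delta_n^{-1}\le C .$$

Adding the complex conjugate of the same estimate at $\bar\zeta$ gives

$$B_m'/B_m=-2m(a+Q/L)+\mathcal O(1).$$

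On the other hand, $\kappa L+L^2R'/R=-2(a+Q/L)$. The function in (A.3) thus has a bounded logarithmic derivative, and it equals $1$ at $0$. □

### A.2 An interpolation problem

Fix integers $J\ge1$ and $0\le k\le L^2J$, and put $m=\lfloor k/L^2\rfloor$. By (A.2), the points $\sigma_j,\bar\sigma_j$ are all distinct.

Let $\mathcal F_k$ be the complex vector space of rational functions $F$ with the following properties. They are bounded at infinity, their only poles are at most simple ones at $\sigma_j,\bar\sigma_j$ with $j\le J$, and

$$(b_jF)(\zeta)=i\,R(\zeta)^{L^2j-k}B_{j-1}(\zeta)^{-2}F(-\zeta)\qquad\text{for }\zeta\in\{\sigma_j,\bar\sigma_j\},\ j\le J. \tag{A.5}$$

**Lemma 6** *If $L$ exceeds an absolute constant, then $\mathcal F_k$ is spanned by a single function $F_k$ with $F_k(0)=1$. Moreover,*

$$|B_m(\zeta)F_k(\zeta)|\le C\quad(|\zeta|\le\tfrac14),\qquad|\operatorname{Im}F_k(L)|<4\operatorname{Re}F_k(L).$$

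**Proof** **(1) Reflection of the first $m$ poles.** Put $s_j=-\sigma_j$ for $j\le m$ and $s_j=\sigma_j$ for $j>m$. Let $D_j(\zeta)=(\zeta-s_j)(\zeta-\bar s_j)$. The conditions on the poles of $F$ mean that $G=B_mF$ has the form

$$G=G(\infty)+\sum_{j\le J}N_j/D_j,\qquad\deg N_j\le1 .$$

Substitute $F=G/B_m$ in (A.5) and use $b_l(-\zeta)=1/b_l(\zeta)$. We obtain the equivalent conditions

$$N_j(\zeta)=i\,\omega_j(\zeta)D_j(-\zeta)G(-\zeta)\qquad\text{for }\zeta\in\{s_j,\bar s_j\}, \tag{A.6}$$

where

$$\omega_j(\zeta)=R(\zeta)^{L^2j-k}\prod_{m<l<j}b_l(\zeta)^{-2}\quad(j>m),$$

$$\omega_j(-\zeta)=-R(\zeta)^{k-L^2j}\prod_{j<l\le m}b_l(\zeta)^{-2}\quad(j\le m).$$

Put $\delta_j=|j-k/L^2|$. In both cases the exponent of $R$ is $L^2\delta_j$, and the product has at most $\delta_j$ factors.

**(2) Decay of the weights.** For a function $h$ defined at $s_j$ and $\bar s_j$, set

$$[h]_j=\frac{h(s_j)-h(\bar s_j)}{s_j-\bar s_j},\qquad|h|_j=\max\{|h(s_j)|,|h(\bar s_j)|\}+c_j\,|[h]_j| .$$

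The quantity $|\cdot|_j$ is submultiplicative. On polynomials of degree at most one, it is uniformly equivalent to the Euclidean norm $\|\cdot\|$ of the coefficients, because $\max\{c_j,|\operatorname{Im}s_j|\}\ge\frac13$. We claim that

$$|\omega_j|_j\le Ce_j,\qquad\text{where }e_j:=\exp(-Lc_j\delta_j/2). \tag{A.7}$$

By symmetry, we may compute with $s_j=\sigma_j$. Write $R(\sigma_j)=e^{-\alpha-i\beta}$, with $|\beta|<\pi/2$. Then

$$\tanh\alpha=\frac{2Lc_j}{L^2+|\sigma_j|^2},\qquad\tan\beta=\frac{2L\operatorname{Im}\sigma_j}{L^2-|\sigma_j|^2}.$$

For large $L$ this gives $\alpha\ge3c_j/(2L)$ and, for every integer $n\ge0$,

$$c_j|[R^n]_j|=e^{-n\alpha}\,\frac{c_j|\sin n\beta|}{|\operatorname{Im}\sigma_j|}\le1.05\,n\alpha e^{-n\alpha}. \tag{A.8}$$

Consequently $|R^{L^2\delta_j}|_j\le Ce^{-Lc_j\delta_j}$.

Next, $1/b_l$ is the product of the two factors $1+2c_l/(\zeta-\sigma)$, with $\sigma\in\{\sigma_l,\bar\sigma_l\}$. At $\zeta\in\{\sigma_j,\bar\sigma_j\}$, such a factor has squared modulus $1+4c_jc_l/|\zeta-\sigma|^2$. Its divided difference has modulus at most $2c_l/d_{jl}^2$. As $c_l\le c_j+d_{jl}$, its norm is at most

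$$1+4c_jc_l/d_{jl}^2\le(1+c_j/d_{jl})^4 .$$

Using $\log(1+x)\le x/\sqrt{1+x}$ and (A.2), we find

$$\log|b_l^{-2}|_j\le\frac{16c_j}{\sqrt{d_{jl}(d_{jl}+c_j)}}\le Cc_j\Delta_{j-l}^{-1/2}.$$

By (A.1), the product in $\omega_j$ has norm at most $e^{Cc_j\delta_j}$. This proves (A.7) for large $L$.

**(3) A single pair of poles.** At $s_j$ and $\bar s_j$ we have $D_j(-\zeta)=4\zeta\operatorname{Re}s_j$. Thus (A.6) says that, modulo $D_j$,

$$(I-i\mathsf W_j)N_j=4i\zeta\,\omega_j\operatorname{Re}s_j\,\Big(G(\infty)+\sum_{l\ne j}\frac{N_l(-\zeta)}{D_l(-\zeta)}\Big), \tag{A.9}$$

where $\mathsf W_jN$ is the remainder of $\omega_j(\zeta)N(-\zeta)$.

Let $\mu_0+\mu_1\zeta$ be the remainder of $\omega_j$. Its coefficients are real, and $\mu_1=[\omega_j]_j$. In the basis $(1,\zeta)$,

$$\mathsf W_j=\begin{pmatrix}\mu_0&|s_j|^2\mu_1\\ \mu_1&-\mu_0-2\mu_1\operatorname{Re}s_j\end{pmatrix},\qquad\det(I-i\mathsf W_j)=1+|\omega_j(s_j)|^2+2i\mu_1\operatorname{Re}s_j .$$

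The entries are bounded by (A.7), and the determinant has modulus at least one. Hence $\|(I-i\mathsf W_j)^{-1}\|\le C$.

Let $N_j^\circ$ solve (A.9) with the last bracket replaced by $1$. Then $\|N_j^\circ\|\le Cc_je_j$. Since $\zeta\omega_j\equiv-\mathsf W_j\zeta$, we have $N_j^\circ=4\operatorname{Re}s_j\,\big(\zeta-(I-i\mathsf W_j)^{-1}\zeta\big)$. Cramer's rule now gives

$$1+\frac{N_j^\circ(0)}{D_j(0)}=\frac{1-i\chi_j}{1+i\chi_j},\qquad\chi_j:=\frac{2[\omega_j]_j\operatorname{Re}s_j}{1+|\omega_j(s_j)|^2}\in\mathbb R. \tag{A.10}$$

**(4) The coupling between pairs is small.** Put $\eta_j=(c_je_j)^{1/2}\le1$. Let $j_*$ be an index in $\{1,\dots,J\}$ nearest to $k/L^2$. Then $j_*\in\{m,m+1\}$, and $\delta_l\ge\frac12$ for $l\ne j_*$. We claim that

$$\sum_{l\ne j_*}\eta_l^{1/2}\le CL^{-1/4},\qquad\eta_j\eta_l\,\big|1/D_l(-\cdot)\big|_j\le CL^{-1/4}\eta_l^{1/2}\quad(l\ne j). \tag{A.11}$$

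For the first bound, fix an integer $b\ge0$ and consider the indices $l\ne j_*$ with $2^{-b-1}<c_l\le2^{-b}$. By (A.2), they are at least $4^b/C$ apart. Summing a geometric series on each side of $k/L^2$ bounds their contribution by $C2^{-b/4}\exp(-L2^{-b-5})$. The sum of these quantities over $b$ is at most $CL^{-1/4}$.

For the second bound, write $d=d_{jl}$. Let $d'\le d''$ be the distances from $s_j$ to the two roots of $D_l(-\cdot)$. Then $d'\ge d$ and $d''\ge|\operatorname{Im}s_j|$, whence $d''(1+c_j/d)\ge\frac12$. Therefore

$$\big|1/D_l(-\cdot)\big|_j\le\frac{1+2c_j/d}{d'd''}\le\frac Cd\Big(1+\frac{c_j}d\Big)^2 .$$

Let $c_-$ and $c_+$ be the smaller and the larger of $c_j,c_l$. Put $n=|j-l|$ and $x=nc_-$. By (A.2), $d\ge1/(Cn)$ and $c_+\ge1/(C\sqrt n)$. We also have $c_+\le c_-+d$ and $\delta_j+\delta_l\ge n$. Hence

$$c_+/d\le C(1+x),\qquad c_-/c_+\le C(c_-x)^{1/2},\qquad e_je_l\le e^{-Lx/2}.$$

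Since $\sqrt{c_jc_l}/d=(c_-/c_+)^{1/2}\,c_+/d$, it follows that

$$\eta_j\eta_l\,\big|1/D_l(-\cdot)\big|_j\le C(c_le_l)^{1/4}\,x^{1/4}(1+x)^3e^{-Lx/8}\le CL^{-1/4}\eta_l^{1/2}.$$

This proves (A.11).

**(5) Conclusion.** Let $\Lambda=\max_j\|N_j\|/\eta_j$. By (A.7), (A.9) and (A.11), every solution satisfies

$$\|N_j-G(\infty)N_j^\circ\|\le CL^{-1/4}\eta_j\Lambda .$$

For large $L$ we deduce that $\Lambda\le C|G(\infty)|$. For given $G(\infty)$, the conditions (A.6) form a square linear system of size $2J$, which is therefore uniquely solvable. Thus $\mathcal F_k$ has dimension one.

Take $G(\infty)=1$. By (A.11), $\sum_{l\ne j_*}\|N_l\|\le CL^{-1/4}$. Together with (A.10), this gives $|G|\le C$ on $\{|\zeta|\le\frac14\}$, and

$$G(L)=1+\mathcal O(1/L),\qquad G(0)=\frac{1-i\chi_{j_*}}{1+i\chi_{j_*}}+\mathcal O(L^{-1/4}).$$

The product in $\omega_{j_*}$ is empty. So (A.8), with $n=L^2\delta_{j_*}$, yields

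$$|\chi_{j_*}|\le1.05\,\frac{n\alpha}{\cosh n\alpha}\le\frac{1.05}{\sqrt2}<\frac34 .$$

Set $F_k=G/(G(0)B_m)$. Since $B_m(L)>0$, the number $F_k(L)$ is a positive multiple of

$$\frac{1+i\chi_{j_*}}{1-i\chi_{j_*}}+\mathcal O(L^{-1/4}).$$

The fraction has modulus one and real part at least $7/25$. Its imaginary part is thus at most $24/25$ in absolute value. As $24<4\cdot7$, the lemma follows for large $L$. □

### A.3 Construction of the coefficients

Fix $L$ so that Lemmas 5 and 6 hold. For $0\le k<L^2J$, define

$$\tau_k=\tan\varphi_k=\frac{\operatorname{Im}F_k(L)}{\operatorname{Re}F_k(L)}\in[-4,4],\qquad|\varphi_k|<\frac\pi2 . \tag{A.12}$$

Write $e^{-i\varphi_k}F_k=p+iq$, where $p$ and $q$ are real rational functions. Then $q(L)=0$. With the real function $W=R^{L^2j-k}B_{j-1}^{-2}$, condition (A.5) is equivalent to

$$(b_jp)(\zeta)=-W(\zeta)q(-\zeta),\qquad(b_jq)(\zeta)=W(\zeta)p(-\zeta)\qquad\text{for }\zeta\in\{\sigma_j,\bar\sigma_j\}.$$

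Because $R(-\zeta)=1/R(\zeta)$, these relations remain true when $(p,q,W)$ is replaced by $(p,q/R,W/R)$. Division by $R$ creates no new pole, since $q(L)=0$. Hence $e^{i\varphi_k}(p+iq/R)$ belongs to $\mathcal F_{k+1}$. It equals $1$ at $0$, so it is $F_{k+1}$.

Now write $R^kF_k=X_k+iV_k$, with $X_k$ and $V_k$ real rational functions. Then $X_k(0)=1$, $V_k(0)=0$ and $R^kp=(X_k+\tau_kV_k)\cos\varphi_k$. The formula for $F_{k+1}$ becomes

$$X_{k+1}+iV_{k+1}=X_k+iV_k+\frac{1+i\tau_k}{1+\tau_k^2}(R-1)(X_k+\tau_kV_k).$$

Since $R-1=-2\xi/(1+\xi)$, this is (2.2), with $Y_k=(X_k+\tau_kV_k)/(1+\xi)$.

Finally,

$$e^{\kappa k\xi}R^kF_k=\frac{e^{\kappa Lm\zeta}R^{L^2m}}{B_m}\cdot\big(e^{\kappa\xi}R\big)^{k-L^2m}\cdot B_mF_k .$$

For $|\xi|<\varrho:=1/(4L)$, the first and third factors are bounded by Lemmas 5 and 6. The second is bounded because $0\le k-L^2m<L^2$. Applying this at $\xi$ and at $\bar\xi$ gives the bound (2.3) for $k\le L^2J$, with a constant independent of $J$.

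Let $J\to\infty$. By Montel's theorem and a diagonal argument, there is a subsequence along which every $\tau_k$ converges and every $X_k,V_k$ converges locally uniformly on $\{|\xi|<\varrho\}$. The limits satisfy (2.2) and (2.3) for all $k\ge0$. This proves Proposition 1. □

## References

1. Ablowitz, M.J., Ladik, J.F.: Nonlinear differential-difference equations and Fourier analysis. J. Math. Phys. **17**, 1011–1018 (1976)
2. Alexis, M., Mnatsakanyan, G., Thiele, C.: Quantum signal processing and nonlinear Fourier analysis. Rev. Mat. Complut. **37**, 655–694 (2024)
3. Bastien, J., Schatzman, M.: Numerical precision for differential inclusions with uniqueness. ESAIM M2AN **36**, 427–460 (2002)
4. Boţ, R.I., Nguyen, D.-K.: Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of o(1/k). SIAM J. Numer. Anal. **61**, 2813–2843 (2023)
5. Brenner, P., Thomée, V.: On rational approximations of semigroups. SIAM J. Numer. Anal. **16**, 683–694 (1979)
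6. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
7. Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F.: ε-enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43. Kluwer, Dordrecht (1999)
8. Burrage, K., Butcher, J.C.: Stability criteria for implicit Runge–Kutta methods. SIAM J. Numer. Anal. **16**, 46–57 (1979)
9. Crandall, M.G., Liggett, T.M.: Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math. **93**, 265–298 (1971)
10. Deift, P., Kamvissis, S., Kriecherbauer, T., Zhou, X.: The Toda rarefaction problem. Commun. Pure Appl. Math. **49**, 35–83 (1996)
11. Egert, M., Rozendaal, J.: Convergence of subdiagonal Padé approximations of $C_0$-semigroups. J. Evol. Equ. **13**, 875–895 (2013)
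12. El, G., Tovbis, A.: Spectral theory of soliton and breather gases for the focusing nonlinear Schrödinger equation. Phys. Rev. E **101**, 052207 (2020)
13. Emmrich, E., Thalhammer, M.: Stiffly accurate Runge–Kutta methods for nonlinear evolution problems governed by a monotone operator. Math. Comp. **79**, 785–806 (2010)
14. Kiefer, J.: Optimum sequential search and approximation methods under minimum regularity assumptions. J. Soc. Ind. Appl. Math. **5**, 105–136 (1957)
15. Kim, D.: Accelerated proximal point method for maximally monotone operators. Math. Program. **190**, 57–87 (2021)
16. Kuznetsov, N.N.: Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. USSR Comput. Math. Math. Phys. **16**(6), 105–119 (1976)
17. Maingé, P.-E.: Accelerated proximal algorithms with a correction term for monotone inclusions. Appl. Math. Optim. **84**, 2027–2061 (2021)
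18. Matthes, D., Plazotta, S.: A variational formulation of the BDF2 method for metric gradient flows. ESAIM M2AN **53**, 145–172 (2019)
19. Nochetto, R.H., Savaré, G., Verdi, C.: A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Commun. Pure Appl. Math. **53**, 525–589 (2000)
20. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. 39th International Conference on Machine Learning (2022)
21. Rulla, J.: Error analysis for implicit approximations to solutions to Cauchy problems. SIAM J. Numer. Anal. **33**, 68–87 (1996)
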